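# Exact Spillover Margins for Hybrid Integrator-Gain and First-Order Reset Control of Lightly Damped Negative Imaginary Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much unmodelled high-frequency dynamics can be tolerated by a loop containing a hybrid integrator-gain system (HIGS). The spillover margin of a loop is the supremum of the gains allowed to a stable linear additive perturbation that is small enough on a wide enough frequency band. We prove that every asymptotically stable loop formed by a strictly proper linear plant and a HIGS of gain $k_h$ has margin at least $1/k_h$. If the plant is stable and single-input single-output (SISO), this margin is either exactly $1/k_h$ or infinite, and we characterize the two cases. If the plant is sufficiently close to a negative imaginary (NI) system with an undamped mode, the margin is exactly $1/k_h$. The lower bound and the NI result extend to multi-HIGS. For SISO plants of the latter kind, a Clegg integrator or first-order reset element without dwell time has margin zero: perturbations of arbitrarily small $H_\infty$ norm cause exponential growth. A one-mode nanopositioner model illustrates the results.

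## I. INTRODUCTION

Negative imaginary (NI) systems theory [1], [2] allows a flexible structure with colocated force actuators and position sensors to be stabilized without accurate knowledge of its modes. A physical device, however, is NI only on a finite frequency band. For linear controllers this is manageable, since phase can be used inside the band and gain outside it. This is the mixed NI and small-gain theorem [3].

Nonlinear controllers offer less phase lag for the same roll-off. The Clegg integrator [4] and the first-order reset element (FORE) [5] achieve this by resetting their state whenever their input vanishes. The HIGS [6] achieves it with a continuous output, by confining an integrator to a sector. A standard reason for preferring the HIGS is that jumps in the control signal may excite unmodelled dynamics. We are not aware of a theorem that separates the two elements in this respect.

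Sufficient stability conditions are available for both. For HIGS, these include piecewise quadratic Lyapunov functions [7] and frequency-domain tests [8]. For reset systems, they include $L_2$-gain estimates [9] and scaled graphs [10], [11]. It is shown in [12] that individual trajectories of a reset loop can be sensitive to arbitrarily small measurement noise.

The closest earlier work is that of Shi, Nikooienejad, Petersen and Moheimani [13], who use HIGS to stabilize linear NI plants; see [14], [15] for later developments. The nanopositioner in [13] is NI only up to about 4 kHz, and its observed stability is attributed there to mixed NI and small-gain properties. The theorem of [3] does not cover this situation, because a HIGS transfers energy between frequencies. It is therefore natural to ask whether such a principle holds for HIGS, and with what gain bound.

We answer this question in terms of the spillover margin $\mu$ of Definition 3. All plants are finite-dimensional and strictly proper.

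1. Every asymptotically stable HIGS loop has $\mu\ge1/k_h$, with a corresponding bound for multi-HIGS (Theorem 1).
2. If, in addition, the plant is stable and SISO, then $\mu=\infty$ when the loop is exponentially stable under arbitrary leakage of the integrator, and $\mu=1/k_h$ otherwise (Theorems 2 and 5).
3. For fixed controller parameters and plants sufficiently close to an NI system with an undamped mode, every stable multi-HIGS loop attains the lower bound. For SISO plants of this kind, a FORE without dwell time has $\mu=0$ (Theorem 4).

A stabilizing strictly proper linear controller has $\mu=\infty$. Thus, on sufficiently lightly damped SISO structures, stabilizing linear, HIGS and FORE controllers have the margins $\infty$, $1/k_h$ and $0$, respectively.

The lower bound uses a Sobolev norm, a device known from input-output stability theory [16]. For the upper bounds, we construct narrow spikes that discharge the controller at harmful times, and a linear system that regenerates these spikes from the control signal. The last step interpolates at the harmonics of a periodic motion, in the spirit of converse small-gain arguments for sampled-data systems [17].

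Section II contains the definitions, and Section III proves the robustness results. Section IV constructs destabilizing perturbations, which are applied to NI plants in Section V and to stable SISO plants in Section VI. Section VII gives an example and Section VIII concludes.

*Notation:* $z_\pm=\max\{\pm z,0\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced norm of a matrix or the $L_2$ norm of a signal. The $H_\infty$ norm is $\|\cdot\|_\infty$, total variation is $\operatorname{Var}$, and $\mathsf Fg(\xi)=\int g(t)e^{-j\xi t}dt$. The letter $c$ denotes a positive constant that may change between occurrences. Relations involving derivatives hold almost everywhere.

## II. PRELIMINARIES

### A. Hybrid Integrator-Gain Systems and Reset Elements

A HIGS with input $e$, output $u$ and parameters $\omega_h,k_h>0$ evolves in the sector $eu\ge u^2/k_h$ according to

$$
\begin{cases}u=k_he,&\text{if } u=k_he \text{ and } \omega_he^2>k_he\dot e,\\ \dot u=\omega_he,&\text{otherwise.}\end{cases}\tag{1}
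$$

Here $e$ and $u$ are locally absolutely continuous. A multi-HIGS consists of $p\ge1$ such elements in parallel, with $K_h=\operatorname{diag}\{k_{h,i}\}$.

Replacing $e$ by $K_h^{1/2}e$ and $u$ by $K_h^{-1/2}u$ turns the gains into $1$, the integrator frequencies into $a_i=\omega_{h,i}/k_{h,i}$, and a plant $G$ into $K_h^{1/2}GK_h^{1/2}$. **We use this normalization from now on, except in Section VII.** A normalized margin of $1$ thus means $1/k_h$ for a single HIGS. We drop the channel index when possible.

**Definition 1.** A pair $(e,u)$ is *admissible* if $u$ is locally absolutely continuous and, in each channel, $u$ lies between $0$ and $e$ and $\frac{d}{dt}|u|\le a|e|$.

The next lemma is a version of Skorokhod's reflection formula [18].

**Lemma 1.** For each input $e$ and each $u(0)$ in the sector, a HIGS has the unique response $u=u_+-u_-$ given by

$$
u_\pm(t)=\min\Big\{u_\pm(0)+a\int_0^te_\pm,\ \min_{0\le r\le t}\Big[e_\pm(r)+a\int_r^te_\pm\Big]\Big\}.\tag{2}
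$$

The pair $(e,u)$ is admissible, and $\dot u\in\{ae,\dot e\}$. If $(e,w)$ is admissible and $w(0)=u(0)$, then $w$ lies between $0$ and $u$.

*Proof:* See Appendix. ∎

By (2), two responses satisfy

$$
|u-\tilde u|(t)\le2\Big(|u-\tilde u|(0)+(1+at)\sup_{[0,t]}|e-\tilde e|\Big).\tag{3}
$$

Admissibility gives

$$
\operatorname{Var}(u;[r,t])\le|u(r)|-|u(t)|+2a\int_r^t|e|.\tag{4}
$$

A FORE with parameters $a>0$ and $b\ge0$ is the scalar system

$$
\dot u=-bu+ae\ \text{ if }e\ne0,\qquad u^+=0\ \text{ if }e=0.\tag{5}
$$

The case $b=0$ is the Clegg integrator. A FORE also satisfies (4).

### B. Negative Imaginary Systems

**Definition 2** [2]. A square real-rational $G$ is NI if:

1. it has no poles at the origin or in $\operatorname{Re}s>0$;
2. $j(G(j\omega)-G(j\omega)^*)\ge0$ for all $\omega>0$ such that $j\omega$ is not a pole;
3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and $\lim_{s\to j\omega_0}(s-j\omega_0)jG(s)$ is Hermitian positive semidefinite.

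### C. The Spillover Margin

Let the $p\times p$ plant $G$ have a minimal realization $(A,B,C)$. It is connected to the controller by

$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad e=y+d.\tag{6}
$$

The nominal loop has $d=0$. A *perturbation* is a stable, strictly proper, real-rational $\Delta$. In the perturbed loop, $d$ is the output of a minimal realization of $\Delta$ with input $u$ and state $x_\Delta$, and we write $\xi=(x,x_\Delta)$. A loop is called *stable* if its origin is globally asymptotically stable.

**Definition 3.** The *spillover margin* $\mu$ is the supremum of all $\gamma>0$ for which there exist $\varepsilon,\Omega>0$ such that the loop is stable for every perturbation satisfying

$$
\|\Delta\|_\infty\le\gamma,\qquad\|\Delta(j\omega)\|\le\varepsilon\ \text{ for }|\omega|\le\Omega.\tag{7}
$$

If there is no such $\gamma$, then $\mu=0$.

For a stabilizing strictly proper linear controller $K$, the map $K(I-GK)^{-1}$ is stable and strictly proper. The small-gain theorem then gives $\mu=\infty$.

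For a multi-HIGS, (3) and Picard iteration give unique global solutions that depend continuously on the initial state. Scalar multiples of solutions are solutions. By compactness of the set of unit initial states, a stable multi-HIGS loop is therefore exponentially stable.

## III. ROBUSTNESS OF MULTI-HIGS

### A. A Lower Bound for Every Stable Loop

The following theorem needs only a one-sided gain condition at high frequencies.

**Theorem 1.** Suppose that the nominal multi-HIGS loop is stable. For each $\gamma\in(0,1)$ and $M>0$ there exists $\delta>0$ such that the loop is exponentially stable for every perturbation with

$$
\|\Delta\|_\infty\le M,\qquad\Delta(j\omega)+\Delta(j\omega)^*\le2\gamma I\ \ \forall\omega,\qquad\Big\|\frac{\Delta(s)}{s+1}\Big\|_\infty\le\delta.
$$

In particular, $\mu\ge1$, and all perturbations of sufficiently small $H_\infty$ norm preserve stability.

*Proof:* Choose $L$ such that nominal solutions satisfy $|x(L)|\le|x(0)|/2$. Compare a perturbed solution with the nominal solution that has the same $x(0)$ and whose initial controller state is the projection of $u(0)$ onto the nominal sector. The initial controller states differ by at most $|d(0)|$. By (3) and Gronwall's inequality,

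$$
|x(L)|\le\tfrac12|x(0)|+c\sup_{[0,L]}|d|.
$$

Also, $\sup_{[0,L]}|d|^2\le\int_0^L(L^{-1}|d|^2+2|d||\dot d|)$. Summing over consecutive intervals gives

$$
\|x\|^2\le c|x(0)|^2+c\|d\|(\|d\|+\|\dot d\|).\tag{8}
$$

Here and below, norms are taken over $[0,nL]$. The constants $c$ are independent of $n$, $\delta$ and $\Delta$, whereas $c_\Delta$ may depend on $\Delta$.

Regarding transfer functions as zero-state operators, we have

$$
d=\frac{\Delta}{s+1}(u+\dot u)+f_1,\qquad\dot d=\Delta\dot u+f_2,\qquad\|f_i\|\le c_\Delta|\xi(0)|.\tag{9}
$$

Put $R=\|x\|+\|d\|$, so that $\|u\|+\|e\|+\|\dot y\|\le cR$. Since $\dot u\in\{ae,\dot e\}$, each channel satisfies

$$
\dot u^2\le\dot u\dot e+a|e||\dot e|+a^2e^2.
$$

Sum over the channels, integrate, and substitute $\dot e=\dot y+\Delta\dot u+f_2$. Causality and Parseval's identity give $\langle\dot u,\Delta\dot u\rangle\le\gamma\|\dot u\|^2$. Hence

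$$
(1-\gamma)\|\dot u\|^2\le c(R+\|f_2\|)(\|\dot u\|+R+\|f_2\|).
$$

Together with (9), this yields

$$
\|\dot u\|+\|\dot d\|\le cR+c_\Delta|\xi(0)|,\qquad\|d\|\le c\delta R+c_\Delta|\xi(0)|.
$$

By (8), $R^2\le c\delta R^2+c_\Delta|\xi(0)|(R+|\xi(0)|)$. For small $\delta$, we obtain $R\le c_\Delta|\xi(0)|$ for every $n$.

Since $\Delta$ is stable and the loop is time invariant, $\int_t^\infty|\xi|^2\le c_\Delta|\xi(t)|^2$. This integral therefore decays exponentially. So does $\xi$, because $|\dot\xi|\le c_\Delta|\xi|$, and so does $u$, because $|u|\le|e|$.

Finally, (7) with $\gamma<1$, $\varepsilon=\delta$ and $\Omega=1/\delta$ implies the hypotheses with $M=1$. ∎

### B. Loops That Are Stable under Leakage

**Definition 4.** A *leaky trajectory* is a plant trajectory for which $(y,u)$ is admissible. The loop is *leak-stable* if there exist $c,\alpha>0$ such that $|x(t)|\le ce^{-\alpha t}|x(0)|$ along every leaky trajectory.

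In a leaky trajectory, the controller may be discharged towards zero at any time and at any rate. For example, a stable plant with $\|G\|_\infty<1$ gives a leak-stable loop, by the bounded real lemma.

**Theorem 2.** A leak-stable multi-HIGS loop has $\mu=\infty$.

*Proof:* Choose an integer $L$ such that leaky trajectories satisfy $|x(t)|\le|x(0)|/8$ for $t\ge L-1$. We first show that solutions of (6) satisfy

$$
|x(L)|\le\tfrac12|x(0)|+c\int_0^L|d|.\tag{10}
$$

By scaling and Gronwall's inequality, it suffices to treat $|x(0)|=1$ and $\int_0^L|d|\le\ell^2$, for one small $\ell>0$. Every interval $[t-\ell,t]\subset[0,L]$ then contains a point where $|d|\le\ell$. Integrating the rate bound from that point gives, in each channel,

$$
u_\pm(t)\le y_\pm(t)+c_1\ell,\qquad\ell\le t\le L,
$$

where $c_1\ge\bar a:=\max_ia_i$ is independent of $\ell$. Define, channel by channel,

$$
\tilde u=\operatorname{sgn}(u)(|u|-\rho)_+,\qquad\rho(t)=2c_1\ell e^{\Lambda t}+\bar a\int_0^t|d|.
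$$

Let $\tilde x,\tilde y$ be the plant response to $\tilde u$ with $\tilde x(\ell)=x(\ell)$. For a large $\Lambda\ge\bar a$, independent of $\ell$, we have $|y-\tilde y|\le c_1\ell e^{\Lambda t}$. Wherever a component of $\tilde u$ is nonzero, it follows that $|\tilde u|\le\operatorname{sgn}(\tilde u)\tilde y$ and

$$
\tfrac{d}{dt}|\tilde u|\le a|y|-2\Lambda c_1\ell e^{\Lambda t}\le a|\tilde y|.
$$

Thus $\tilde x$ is leaky, and $|x(L)|\le|x(\ell)|/8+c\ell\le1/2$ for small $\ell$. This proves (10). Summing over consecutive intervals gives

$$
\|x\|+\|e\|\le c(|x(0)|+\|d\|)\quad\text{on }[0,nL].\tag{11}
$$

Extend $u$ by zero outside $[0,nL]$. Admissibility implies $|u(t)|\le c\int_{t-1}^t|e|$ for $t\ge1$. By (4), the variations $V_m$ of $u$ on the intervals $[m,m+1]$, including the two end jumps, satisfy $\sum V_m^2\le c(\|e\|^2+|u(0)|^2)$. Hence, for $0<h\le1$,

$$
\|u(\cdot+h)-u\|^2_{L_2(\mathbb R)}\le ch\sum V_m^2\le ch(\|e\|^2+|u(0)|^2).
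$$

For $|\omega|\ge\Omega\ge2$, the average of $|e^{j\omega h}-1|^2$ over $h\in[0,2/\Omega]$ is at least $1$. The part of $u$ above the frequency $\Omega$ therefore has norm at most $c\Omega^{-1/2}(\|e\|+|u(0)|)$. Under (7),

$$
\|d\|\le c(\varepsilon+\gamma\Omega^{-1/2})\|e\|+c_\Delta|\xi(0)|.
$$

For any $\gamma$, take $\varepsilon$ small and $\Omega$ large. Then (11) gives $\|x\|+\|d\|\le c_\Delta|\xi(0)|$, and we conclude as in Theorem 1. ∎

## IV. DESTABILIZING PERTURBATIONS

In this section, the controller is either a multi-HIGS or a FORE. We show how a growing motion caused by forced resets can be turned into a true solution of a perturbed loop.

### A. Cycles with Forced Resets

Fix $T>0$ and a real $\lambda$ with $|\lambda|>1$. A *Floquet signal* is a real signal on $\mathbb R$ with $f(t+T)=\lambda f(t)$. Put

$$
\sigma=\frac{\ln|\lambda|}{T},\qquad S=\{s:e^{sT}=\lambda\},\qquad\hat f(s)=\frac1T\int_0^Tf(t)e^{-st}dt\quad(s\in S).
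$$

We write $s=\sigma+j\omega$. The numbers $\hat f(s)$ are the Fourier coefficients of the periodic or antiperiodic function $e^{-\sigma t}f$. If $G$ has no poles in $S$, each Floquet input $u$ produces a Floquet state trajectory, and $\hat y=G\hat u$.

Floquet signals decay as $t\to-\infty$, so the controller has a unique Floquet response $v=\mathcal H(e)$ to a Floquet input. For a HIGS it is

$$
v_\pm(t)=\inf_{r\le t}\Big[e_\pm(r)+a\int_r^te_\pm\Big].\tag{12}
$$

**Definition 5.** Let $G$ have no poles in $S$. A pair $(y,w)$ of Floquet signals is an *$\varepsilon$-cycle* of $G$ if the following hold.

1. The signal $y$ is locally Lipschitz. For a FORE, it is also $C^2$ with nonzero slope near each of its zeros.
2. The signal $w$ obeys the controller law with input $y$, except at finitely many times per period. At these times, its components are multiplied by factors in $[0,1]$ for a multi-HIGS, and by zero for a FORE.
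3. $\inf_{s\in S}|s\hat w(s)|>0$, and $|\hat y-G\hat w|\le\varepsilon|\hat w|$ on $S$.

### B. From Forced Resets to Linear Perturbations

The first step replaces the forced resets by spikes in the controller input.

**Lemma 2.** Suppose that $G$ has an $\varepsilon$-cycle, and let $\Omega>0$. Then there are a perturbation $\Delta_0$, a nonempty finite set $S_0\subset S$ closed under conjugation, and a Floquet signal $e$ with $\hat e=0$ outside $S_0$, such that $v=\mathcal H(e)$ and $P=G+\Delta_0$ satisfy

$$
|\hat e-P\hat v|<3\varepsilon|\hat v|\ \text{ on }S_0,\qquad\|P(s)\|<3\varepsilon\ \text{ on }S\setminus S_0.\tag{13}
$$

For a multi-HIGS, $\Delta_0$ satisfies (7) with $\gamma=1+\varepsilon$. For a FORE, $\Delta_0=0$ and all zeros of $e$ are simple.

*Proof:* See Appendix. ∎

The second step removes the error in (13).

**Lemma 3.** In the situation of Lemma 2, there is a perturbation $\Delta_1$ with $\|\Delta_1\|_\infty\le c_*\varepsilon$ such that the loop with plant $P+\Delta_1$ has a nonzero Floquet solution. The constant $c_*$ depends only on $T$ and $\lambda$. For a FORE, the controller input of this solution has only simple zeros.

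*Proof:* See Appendix. ∎

**Theorem 3.** Suppose that for every $\delta>0$ there are a perturbation $\Delta'$ with $\|\Delta'\|_\infty\le\delta$ and a pair $(T,\lambda)$ for which $G+\Delta'$ has $\varepsilon$-cycles for all $\varepsilon>0$. Then a multi-HIGS loop has $\mu\le1$. A FORE loop has exponentially growing solutions under perturbations of arbitrarily small $H_\infty$ norm.

*Proof:* Apply Lemmas 2 and 3 to $G+\Delta'$, and put $\Delta=\Delta'+\Delta_0+\Delta_1$. The perturbed loop has a solution with $\xi(nT)=\lambda^n\xi(0)\ne0$. Let $\beta=\delta+(1+c_*)\varepsilon$, which can be made arbitrarily small by choosing first $\delta$ and then $\varepsilon$.

For a FORE, $\|\Delta\|_\infty\le\beta$. For a multi-HIGS, $\|\Delta\|_\infty\le1+\beta$, and $\|\Delta(j\omega)\|\le\beta$ on the arbitrarily prescribed band $|\omega|\le\Omega$. Hence no $\gamma>1$ qualifies in Definition 3. ∎

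## V. LIGHTLY DAMPED NI SYSTEMS

A lightly damped mode can be excited by letting the controller act during only one part of each oscillation. The following lemma turns such a motion into cycles. We set $b=0$ for a HIGS.

**Lemma 4.** Suppose that $G$ has no poles in $S$, and that $s+b-aG_{ii}(s)\ne0$ on $S$ for some channel $i$. Suppose that the plant has a Floquet trajectory whose input vanishes on $[0,T)$ except in channel $i$ on an interval $(0,\tau)$, $0<\tau<T$, where

$$
u_i(0)=0,\qquad\dot u_i=-bu_i+ay_i,\qquad(b+\sigma)u_i<ay_i.\tag{14}
$$

For a multi-HIGS, assume also that $u_i<y_i$ on $(0,\tau)$. For a FORE, assume condition 1 of Definition 5. Then $G$ has $\varepsilon$-cycles for all $\varepsilon>0$.

*Proof:* See Appendix. ∎

**Theorem 4.** Let $(A_0,B_0,C_0)$ be a minimal realization of an NI system with a pole on the imaginary axis, and fix the controller parameters. For every $(A,B,C)$ sufficiently close to $(A_0,B_0,C_0)$, the following hold.

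1. If the controller is a multi-HIGS and the nominal loop is stable, then $\mu=1$.
2. If $p=1$ and the controller is a FORE, then there are perturbations of arbitrarily small $H_\infty$ norm for which the loop has an exponentially growing solution. In particular, $\mu=0$.

*Proof:* By Theorems 1 and 3, it suffices to verify the hypotheses of Lemma 4. First consider $(A_0,B_0,C_0)$. Let $j\omega_0$ be the imaginary pole with the largest $\omega_0>0$. By Definition 2, some channel satisfies

$$
G_{ii}(s)=\frac{R}{s^2+\omega_0^2}+g(s),\qquad R>0,
$$

where $g$ has no poles in $j\omega_0\mathbb Z$.

Take $T=(2\pi+\kappa)/\omega_0$ and $\lambda=e^{\sigma T}$, with $0<\sigma<\kappa^2<1$. The Floquet response in channel $i$ to an input in that channel is $y_i(t)=\int_0^T\Gamma(t-r)u_i(r)dr$, where $\Gamma$ is the Floquet signal given by

$$
\Gamma(t)=\big[Ce^{At}(I-\lambda^{-1}e^{AT})^{-1}B\big]_{ii},\qquad0<t<T.
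$$

As $\kappa\to0$, the contribution of $g$ stays bounded in $C^1(0,T)$. The remaining contribution is

$$
\frac R{\omega_0}\operatorname{Im}\frac{e^{j\omega_0t}}{1-\lambda^{-1}e^{j\kappa}},\qquad1-\lambda^{-1}e^{j\kappa}=-j\kappa+O(\kappa^2).
$$

Consequently, uniformly on $0<|t|<T$ and together with the first derivative,

$$
\frac{\kappa\omega_0}{R}\Gamma(t)=\cos\omega_0t+O(\kappa).\tag{15}
$$

Fix $\tau_0>0$ with $\omega_0\tau_0<1/10$ and $2(a+b+1)\tau_0<1$. For $0<\tau\le\tau_0$, define an operator on $C[0,\tau]$ by

$$
(\mathcal K_\tau z)(t)=a\int_0^\tau\Gamma(t-r)\int_0^re^{-b(r-r')}z(r')\,dr'\,dr.
$$

By (15), we can fix $\kappa$ so small that $0<\sup\Gamma<2\inf\Gamma$ on $0<|t|\le\tau_0$, and $\min\mathcal K_{\tau_0}1>1$. Choose $\sigma$ so that $s+b-aG_{ii}(s)$ has no zeros on $\operatorname{Re}s=\sigma$. These properties, the estimate (15) and the absence of poles in $S$ persist for all nearby realizations. We now fix any such realization.

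The operator $\mathcal K_\tau$ is compact and positive. After rescaling to $[0,1]$, it is norm continuous in $\tau$, so its spectral radius is continuous. This radius exceeds $1$ at $\tau_0$ and tends to $0$ as $\tau\to0$. Hence it equals $1$ for some $\tau$.

The Krein–Rutman theorem states that a compact positive operator on $C[0,\tau]$ with positive spectral radius has a nonnegative eigenfunction for that radius. It gives $y_i=\mathcal K_\tau y_i$, and the bounds on $\Gamma$ imply $0<\max y_i\le2\min y_i$ on $[0,\tau]$.

Put $u_i(t)=a\int_0^te^{-b(t-r)}y_i(r)dr$ on $[0,\tau)$, and let the input vanish otherwise on $[0,T)$. Its Floquet response agrees with $y_i$ on $[0,\tau]$. There $u_i\le2a\tau_0y_i$, which gives (14) and $u_i<y_i$.

On $(\tau,T)$, the function $y_i$ is smooth. By (15), a positive multiple of $(y_i,\dot y_i/\omega_0)$ lies within $1/10+O(\kappa)$ of $(\cos\omega_0t,-\sin\omega_0t)$. Its zeros are therefore simple, and Lemma 4 applies. ∎

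**Remark 1.** The second half of the proof of Theorem 2 shows that (11) implies $\mu=\infty$. Thus (11) fails for the stable HIGS loops in Theorem 4. Their robustness cannot be obtained from such an $L_2$ estimate, which explains the use of derivatives in Theorem 1.

**Remark 2.** The growing FORE solution has finitely many resets per period, all at transversal zero crossings. The instability does not rely on Zeno behaviour or on an ambiguity in the reset law.

## VI. A SINGLE HIGS

We now determine the margin for all stable SISO plants, whether or not they are NI. A Floquet pair $(y,u)$ is *strictly admissible* if $u$ is locally absolutely continuous and there is $\kappa>0$ such that, on the part of $[0,T]$ where $u\ne0$,

$$
\operatorname{sgn}(u)y\ge|u|+\kappa,\qquad\tfrac{d}{dt}|u|\le a(|y|-\kappa).\tag{16}
$$

**Lemma 5.** Let $p=1$, let $A$ be Hurwitz, and suppose that the loop is not leak-stable. Then there are stable strictly proper plants $\tilde G$, arbitrarily close to $G$ in $H_\infty$, each having a strictly admissible Floquet trajectory with $u\not\equiv0$ for some $T>0$ and $\lambda>1$.

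*Proof:* See Appendix. ∎

**Theorem 5.** Consider a stable loop formed by a single HIGS and a stable SISO plant. Then $\mu=\infty$ if the loop is leak-stable, and $\mu=1$ otherwise.

*Proof:* By Theorems 1–3, it suffices to construct $\varepsilon$-cycles from the trajectory $(y,u)$ of Lemma 5.

Add to $u$ a small multiple of a symmetric triangular pulse supported inside $\{u\ne0\}$, extended as a Floquet signal, and update $y$ accordingly. The Laplace transform of such a pulse has no zeros in $\operatorname{Re}s>0$. Avoiding countably many amplitudes, we obtain $\hat u\ne0$ on $S$ while retaining strict admissibility.

Next replace $y$ by its Fourier sum over $|\omega|\le M$. Since $y$ is $C^1$, these sums converge uniformly. Choose $M$ so large that strict admissibility persists and $|\tilde G(s)|\le\varepsilon$ on $S$ for $|\omega|>M$.

Let $h=T/N$ and $t_k=kh$. On $[t_k,t_{k+1})$, let $w$ be the HIGS response to $y$ with $w(t_k)=u(t_k)$. By Lemma 1, each jump of $w$ multiplies it by a factor in $[0,1]$. Moreover, $w\to u$ uniformly on $[0,T]$ as $N\to\infty$. For large $N$, therefore, $|\hat y-\tilde G\hat w|<\varepsilon|\hat w|$ for $|\omega|\le M$. The non-strict inequality holds for $|\omega|>M$ because $\hat y=0$ there.

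It remains to ensure $\inf|s\hat w|>0$. Write $s\hat w=\mathcal A+\mathcal J$, where the two terms come from the absolutely continuous derivative and from the jumps. The Riemann–Lebesgue lemma gives $\mathcal A(s)\to0$ as $|s|\to\infty$. Since the jumps lie on the grid, $\mathcal J$ takes at most $N$ values on $S$.

Choose a cell $[t_k,t_{k+1})$ well inside $\{u\ne0\}$. For large $N$, (16) shows that $w$ is strictly inside the sector on this cell and jumps strictly towards zero at both ends. We may thus add a small constant $\theta$ to $w$ on this cell, with Floquet extension, without losing the properties already established. This adds

$$
\theta e^{-st_k}(1-e^{-sh})/T
$$

to both $s\hat w$ and $\mathcal J$. The coefficient of $\theta$ is nonzero because $\sigma>0$. For all but countably many $\theta$, neither $s\hat w$ nor $\mathcal J$ vanishes on $S$. Then $\inf|s\hat w|>0$. ∎

## VII. ILLUSTRATIVE EXAMPLE: ONE MODE OF A NANOPOSITIONER

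### A. Plant and Controllers

In this section, the gain is not normalized. Consider

$$
G(s)=\frac1{s^2+2\zeta s+1},\qquad0<\zeta\le0.015,
$$

with $k_h=0.56$ and $\omega_h=0.5$. These are the rounded X-axis controller parameters of [13], with time scaled by the resonance frequency. We compare three controllers: the linear filter $\dot u=\omega_h(e-u/k_h)$, the FORE with the same flow equation, and the HIGS.

For all three, the positive definite storage function

$$
W=\tfrac12(y^2+\dot y^2)-uy+\frac{u^2}{2k_h},
$$

which has the form used in [13], satisfies

$$
\dot W=-2\zeta\dot y^2-\dot u(y-u/k_h)\le-2\zeta\dot y^2.
$$

It does not increase at resets. Solutions are thus bounded and $\dot y\to0$, so the averages of $u-y$ over unit intervals tend to zero. Each controller satisfies $\limsup|u|\le k_h\limsup|y|$. Since $k_h<1$, we get $y,u\to0$. All three nominal loops are stable.

### B. Spillover Margins

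We apply Lemma 4 with $b=0$ for the HIGS and $b=\omega_h/k_h=25/28$ for the FORE. Start from $(y,\dot y,u)=(0,1,0)$. Use $\dot u=-bu+\omega_hy$ until a time $\tau\le\pi/2$, and then $u=0$ until the next zero $T$ of $y$. The plant state is multiplied by $\lambda=\dot y(T)<0$.

Put $\beta=\sqrt{1-\zeta^2}$, $Y=e^{\zeta t}y$ and $U=e^{\zeta t}u$, so that $\ddot Y+\beta^2Y=U$. Variation of constants gives, on $[0,\tau)$,

$$
Y\ge\sin t,\qquad\dot Y\ge\cos t,\qquad U\ge\tfrac12\int_0^te^{-b(t-r)}\sin r\,dr.
$$

For $\tau=\pi/2$ and either value of $b$,

$$
e^{2\zeta T}\lambda^2=1+2\int_0^\tau U\dot Y\ge1+\frac1{1+b^2}\Big(\frac b2-\frac\pi4+\frac{b+e^{-b\pi/2}}{1+b^2}\Big)>1.16.
$$

Since $T\le\pi/2+\pi/\beta<4.72$, we have $e^{2\zeta T}<1.153$, and hence $|\lambda|>1$. On the other hand, $|\lambda|\to e^{-\pi\zeta/\beta}<1$ as $\tau\to0$. By continuity, some $\tau$ gives $0<\sigma<0.06$.

The impulse response $y_0=e^{-\zeta t}\sin(\beta t)/\beta$ satisfies

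$$
\int_0^ty_0\le\beta^{-1}e^{\zeta t}\tan(\beta t/2)\,y_0(t)\le1.04\,y_0(t),\qquad0\le t\le\pi/2.
$$

Since $u\ge0$, the outer inequality also holds for $y=y_0+y_0*u$. Thus $u\le0.52y$ on $(0,\tau)$, which gives $u<k_hy$ and $(b+\sigma)u<\omega_hy$.

The set $S$ contains no real points, and $\operatorname{Im}G(s)$ and $\operatorname{Im}s$ have opposite signs on $S$. Hence $s+b-\omega_hG(s)\ne0$ there. The zeros of $y$ are simple, and $y$ is $C^2$ near them because $u$ is continuous there. Lemma 4, Theorems 1 and 3, and Section II-C now give the following margins.

| Controller | Spillover margin |
|---|---|
| Linear filter | $\infty$ |
| HIGS | $1/k_h\approx1.79$ |
| FORE | $0$ |

## VIII. CONCLUSION AND FUTURE WORK

A stable HIGS loop tolerates additive dynamics of any gain below $1/k_h$, provided that they are small enough on a wide enough band. This bound is exact for sufficiently lightly damped NI plants, and for every stable SISO plant whose loop is not leak-stable. On sufficiently lightly damped SISO NI plants, a FORE has no $H_\infty$ robustness margin at all.

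Several questions remain. The values $\varepsilon$ and $\Omega$ depend on the nominal loop and have not been computed here, so we do not certify the particular measured device of [13]. The destabilizing perturbations may have high order and bandwidth, and the effects of limiting these, of sampling, or of imposing a dwell time are not covered. It also remains open whether Theorem 5 extends to multi-HIGS.

## APPENDIX

**Proof of Lemma 1:**

If $(e,w)$ is admissible, then $w_\pm\le e_\pm$ and $\dot w_\pm\le ae_\pm$. Hence $w_\pm$ is at most the right side of (2) when $w(0)=u(0)$.

A solution of (1) has $\dot u=\dot e$ almost everywhere on $\{u=e\}$. It is therefore admissible and satisfies $\dot u\in\{ae,\dot e\}$. It also has $\dot u_\pm=ae_\pm$ on $\{u_\pm<e_\pm\}$. Integrating from the last time at which $u_\pm=e_\pm$, or from $0$ if there is none, gives equality in (2).

Conversely, (2) defines absolutely continuous functions with $0\le u_\pm\le e_\pm$ and $\dot u_\pm\le ae_\pm$, where the last inequality is an equality on $\{u_\pm<e_\pm\}$. Thus, almost everywhere, either $\dot u=ae$, or $u=e$ and $e\dot e<ae^2$. This is (1). ∎

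**Proof of Lemma 2:**

*Step 1: A band-limited pulse.* For $q>1$, define

$$
\psi_0(\theta)=\begin{cases}(1-\theta)e^\theta,&\theta\le0,\\[2pt]\dfrac{qe^{-\theta/q}-q^{-1}e^{-q\theta}}{q-q^{-1}},&\theta\ge0,\end{cases}\qquad D(s)=\frac{(q+q^{-1}+2)s}{(s+q)(s+q^{-1})}.
$$

Fix $q$ so that $\|D\|_\infty=1+2/(q+q^{-1})\le1+\varepsilon$. The pulse $\psi_0$ increases to $1$ and then decreases. Let $\chi_0(\theta)=\sup_{r\le\theta}\psi_0(r)$. Direct integration gives

$$
\mathsf F\chi_0'(\xi)=(1-j\xi)^{-2},\qquad\mathsf F\psi_0'(\xi)=D(j\xi)\mathsf F\chi_0'(\xi).
$$

Let $Q$ be a real even Schwartz function whose Fourier transform is $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Put $Q_h(t)=Q(t/h)/h$. For large $\Xi$, let $\psi=c_\Xi\psi_0*Q_{1/\Xi}$, with $c_\Xi$ chosen so that $\max\psi=1$. Let $\chi(\theta)=\sup_{r\le\theta}\psi(r)$.

The function $\psi_0$ is $C^2$, and $\psi_0'''$ has bounded variation. Since the first two moments of $Q$ vanish, Taylor's formula gives $c_\Xi=1+O(\Xi^{-3})$ and $\|\psi'-\psi_0'\|_{L_1}=O(\Xi^{-3})$.

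Put $g=(\chi-\psi)-(\chi_0-\psi_0)$. We have $\chi'=0$ where $g>0$, and $\chi_0'=0$ where $g<0$. It follows that

$$
|\chi'-\chi_0'|+|g|'\le|\psi'-\psi_0'|.
$$

Integration gives $\|\chi'-\chi_0'\|_{L_1}=O(\Xi^{-3})$. Since $|\mathsf F\chi_0'|\ge(1+\Xi^2)^{-1}$ on $[-\Xi,\Xi]$, we can fix $\Xi$ such that

$$
\mathsf F\chi'\ne0,\qquad|\mathsf F\psi'-D(j\xi)\mathsf F\chi'|\le\varepsilon|\mathsf F\chi'|\quad\text{for }|\xi|\le\Xi,\tag{17}
$$

and $|D(j\xi)|<\varepsilon$ for $|\xi|\ge\Xi$.

*Step 2: A spike with a small spectrum.* For small $\rho>0$, let $\varphi$ be the standard logarithmic cutoff. It equals $1$ for $|t|\le\rho^2$, equals $0$ for $|t|\ge\rho$, and equals $\ln(\rho/|t|)/\ln(1/\rho)$ in between. Since the sine integral is bounded,

$$
\int\dot\varphi(t)e^{-st}dt=\frac2{\ln(1/\rho)}\int_{\rho^2}^\rho\frac{\sinh st}t\,dt\longrightarrow0\tag{18}
$$

as $\rho\to0$, uniformly on $S$.

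Put $\eta=\rho^3$ and $S_0=\{s\in S:|\omega|\le\Xi/\eta\}$. Given a function $d_0$, to be specified below, set

$$
d(t)=\sum_{n\in\mathbb Z}\lambda^nd_0(t-nT),\qquad e=e^{\sigma t}\big[(e^{-\sigma t}(y+d))*Q_{\eta/\Xi}\big],\tag{19}
$$

where $(y,w)$ is the given cycle. Then $\hat e$ vanishes outside $S_0$. All limits below are taken as $\rho\to0$, and spectral estimates are uniform on $S_0$.

*Step 3: The HIGS response.* Let $t_k$ be the forced reset times in one period. Put $J_k=w(t_k^-)-w(t_k^+)$ and $z_k=y(t_k)-w(t_k^-)$, and take

$$
d_0(t)=-\sum_k\Big[z_k\varphi(t-t_k)+c_\Xi J_k\psi_0\Big(\frac{t-t_k}\eta\Big)\Big].
$$

Since $|\dot\varphi|\le\rho^{-2}$, smoothing changes $\varphi$ by $o(1)$. Thus, near $t_k$,

$$
e(t)=w(t_k^-)+z_k(1-\varphi(t-t_k))-J_k\psi\Big(\frac{t-t_k}\eta\Big)+O(|t-t_k|)+o(1).
$$

On compact sets avoiding the reset times, $e\to y$ uniformly, and $\dot e\to\dot y$ boundedly and in $L_1$.

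The signal $w$ is given by (12) with input $y$, except that $y_\pm(r)$ is replaced by $w_\pm(r^+)$ at each reset time. In each channel, $z_k$ and $J_k$ are zero or have the sign of $y(t_k)$. Comparing the two infima shows that $v\to w$ locally uniformly away from the reset times, and that

$$
v(t_k+\eta\theta)\to w(t_k^-)-J_k\chi(\theta)\quad\text{for each }\theta.\tag{20}
$$

Write $s\hat w=\mathcal A+\mathcal J$, where $\mathcal J=-T^{-1}\sum_kJ_ke^{-st_k}$ and $\mathcal A$ comes from the absolutely continuous derivative $\dot w$. We claim that

$$
s\hat v=\mathcal A+\mathcal J\,\mathsf F\chi'(\eta\omega)+o(1).\tag{21}
$$

Fix a large $R$ and a small $\ell$, and split the integral of $\dot ve^{-st}$ over a period into three parts.

- On $|t-t_k|\le R\eta$, integration by parts and (20) give
$$
-J_ke^{-st_k}\int_{-R}^R\chi'(\theta)e^{-j\eta\omega\theta}d\theta+o(1).
$$
- On $R\eta\le|t-t_k|\le\ell$, (4) and (20) bound the variation of $v$ by $c[\chi(-R)+1-\chi(R)+\ell]+o(1)$.
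- On the remaining set, $\dot v\to\dot w$ in $L_1$, as we show next.

On that set, $\dot v$ is bounded and converges weakly to $\dot w$. We use an extreme point argument, as in [19]. In each channel, let $\varsigma=1$ where $\dot w=\min\{ay,\dot y\}$, and $\varsigma=-1$ elsewhere. Since $\dot w\in\{ay,\dot y\}$ and $\dot v\in\{ae,\dot e\}$,

$$
|\dot v-\dot w|\le\varsigma(\dot v-\dot w)+2a|e-y|+2|\dot e-\dot y|.
$$

The integral of the right side tends to zero. Letting $R\to\infty$ and $\ell\to0$ after $\rho\to0$ proves (21).

By the Riemann–Lebesgue lemma, $\mathcal A$ and $s\hat y$ tend to zero as $|s|\to\infty$. Also, $\mathsf F\chi'(0)=1$ and $\mathsf F\psi'(0)=0$. Therefore (18), (19) and (21) give

$$
\begin{aligned}s\hat v&=s\hat w\,\mathsf F\chi'(\eta\omega)+o(1),\\ s\hat e&=s\hat y\,\mathsf F\chi'(\eta\omega)+s\hat w\,\mathsf F\psi'(\eta\omega)+o(1).\end{aligned}
$$

Take $\Delta_0(s)=D(\eta s)I$. By (17) and Definition 5, $|s\hat v|$ is bounded away from zero on $S_0$, and

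$$
|s(\hat e-P\hat v)|\le2\varepsilon|s\hat v|+o(1).
$$

Outside $S_0$, we have $\|P(s)\|\le\varepsilon+o(1)$. This proves (13) for small $\rho$. The bound on $|\omega|\le\Omega$ follows from $D(0)=0$.

*Step 4: The FORE response.* We may assume $y(t_k)\ne0$, since a reset at a zero of $y$ need not be forced. Choose a regular value $c_1\in(0,1)$ of $\psi$, and let $\theta_*$ be the first solution of $\psi=c_1$. For a small $\delta>0$, use (19) with

$$
d_0(t)=-\sum_ky(t_k)\Big[(1-\delta)\varphi(t-t_k)+\frac{\delta c_\Xi}{c_1}\psi_0\Big(\theta_*+\frac{t-t_k}\eta\Big)\Big].
$$

Fix $\sigma+j\omega_1\in S$ with $\omega_1\ne0$. Adding $e^{\sigma t}(\alpha_1\cos\omega_1t+\alpha_2\sin\omega_1t)$ to $e$ makes all its zeros simple for almost every $(\alpha_1,\alpha_2)$, by parametric transversality. We make such a choice with $\alpha_1,\alpha_2=O(\eta^2)$.

Near $t_k$,

$$
\frac{e(t)}{y(t_k)}=(1-\delta)(1-\varphi(t-t_k))+\delta\Big[1-\frac1{c_1}\psi\Big(\theta_*+\frac{t-t_k}\eta\Big)\Big]+O(|t-t_k|)+o(1).
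$$

The zeros of $e$ near $t_k$ thus lie within $O(\eta)$ of it, and the first is at $t_k+o(\eta)$. Near each zero of $y$, we have $e-y=O(\eta^2)$, so $e$ has zeros there, all within $O(\eta^2)$ of that zero. There are no other zeros.

Hence $v\to w$ and $ae-bv\to ay-bw$ in $L_1[0,T]$. Each jump of $w$ is reproduced by $v$, with error $o(1)$ in size and $o(\eta)$ in time. The other jumps have total size $O(\eta)$ per period. Therefore

$$
s\hat v=s\hat w+o(1),\qquad s\hat e=s\hat y+O(\delta)+o(1),
$$

where the second estimate uses (18). Since $\inf|s\hat w|>0$, choosing first $\delta$ and then $\rho$ small gives (13) with $P=G$. ∎

**Proof of Lemma 3:**

Let $P_1=\lim_{s\to\infty}sP(s)$. For large $\Lambda$, the perturbation $-P_1/(s+\Lambda)$ has norm at most $\varepsilon$, and adding it to $P$ preserves (13). We may thus assume $P(s)=O(|s|^{-2})$.

For a Floquet signal $r$, put $\|r\|_*=\sum_S|s\hat r(s)|$, which controls its $C^1[0,T]$ norm. Let $v_r=\mathcal H(e+r)$. For some $\beta>0$, the following hold on the ball $\|r\|_*\le\beta$:

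- $r\mapsto v_r$ is continuous into $L_1[0,T]$, by (12) for a HIGS and by simplicity of the zeros of $e+r$ for a FORE;
- (13) holds with $v_r$ in place of $v$;
- $|s\hat v_r|\le c$ on $S$, by (4).

Let $S_1\supset S_0$ be a finite subset of $S$ closed under conjugation. Define

$$
D_r=\frac{(\hat e-P\hat v_r)\hat v_r^*}{|\hat v_r|^2}\ \text{ on }S_0,\qquad D_r=-P\ \text{ on }S_1\setminus S_0.
$$

Then $\|D_r\|<3\varepsilon$ and $(P+D_r)\hat v_r=\hat e$ on $S_1$. The entire function

$$
E(s)=\Big(\frac{1-e^{-(s-\sigma)T}}{(s-\sigma)T}\Big)^3
$$

equals $1$ at $\sigma$ and vanishes at $\sigma+2\pi jm/T$ for each integer $m\ne0$. Moreover, $(1+s)^2E(s)\to0$ at infinity in $\operatorname{Re}s\ge0$. This product is therefore a uniform limit there of real polynomials in $(1-s)/(1+s)$. For each $\delta\in(0,1)$, we obtain a stable strictly proper real-rational $E_\delta$ with $|E_\delta-E|\le\delta|1+s|^{-2}$ on that half-plane.

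Set

$$
\Delta_r(s)=\sum_{z\in S_1}D_r(z)E_\delta(s-j\operatorname{Im}z).
$$

Conjugate symmetry makes $\Delta_r$ real, so it is a perturbation. Since the points of $S$ are equally spaced, $\|\Delta_r\|_\infty\le c(T,\lambda)\varepsilon$, independently of $S_1$, $\delta$ and $r$.

Define $\Phi(r)$ to be the Floquet signal with coefficients $(P+\Delta_r)\hat v_r-\hat e$. Then

$$
|s\widehat{\Phi(r)}(s)|\le m(s):=c\|P(s)\|\mathbf 1_{s\notin S_1}+c\delta\sum_{z\in S_1}|1+s-j\operatorname{Im}z|^{-2}.
$$

Choose $S_1$ large and then $\delta$ small, so that $\sum_Sm(s)\le\beta$. The set of Floquet signals with $|s\hat r(s)|\le m(s)$ is convex and compact in $\|\cdot\|_*$. The map $\Phi$ sends this set into itself, and is continuous by dominated convergence.

Schauder's fixed point theorem gives $r=\Phi(r)$. Thus $e+r$ is the Floquet response of $P+\Delta_r$ to $v_r=\mathcal H(e+r)$. This is a closed-loop solution, and it is nonzero by (13). ∎

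**Proof of Lemma 4:**

First, $\hat u_i$ does not vanish on $S$. Indeed, $U=e^{-\sigma t}u_i$ has $\dot U>0$ on $(0,\tau)$ by (14). Hence $\hat u_i>0$ if $\omega=0$. If $\omega\ne0$, then

$$
j\omega Te^{j\omega\tau}\hat u_i=\int_0^\tau(e^{j\omega(\tau-t)}-1)\dot U\,dt
$$

has negative real part.

Let $h=T/N$ and $t_k=kh$, and let $\tau_N$ be the last grid point not exceeding $\tau$. Let $w$ be the controller response to $y$ with all channels reset to zero at every grid point, except channel $i$ at the points of $(0,\tau_N)$ modulo $T$. Then $w_i=u_i$ on $[0,\tau_N)$.

On all other cells and channels, $w-ay(t_k)(t-t_k)$ starts at zero and has variation $O(h^2)$. To see this, note that either $|y(t_k)|$ exceeds a fixed large multiple of $h$, in which case the controller follows its linear flow on the cell, or $y=O(h)$ on the cell, in which case (4) applies.

It follows that $s(\hat w-\hat u)$ is uniformly bounded and tends to zero for each fixed $s$ as $N\to\infty$. Since $\hat y=G\hat u$ and $G$ is strictly proper,

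$$
\sup_S|s(\hat y-G\hat w)|\to0.\tag{22}
$$

Integration over the cells also gives, uniformly on $S$,

$$
Ts\hat w_i=\int_0^{\tau_N}\dot u_ie^{-st}dt-u_i(\tau_N^-)e^{-s\tau_N}+a\Big(\frac{1-e^{-sh}}{sh}-e^{-sh}\Big)\Sigma_N(s)+O(h),\tag{23}
$$

where $\Sigma_N(s)=h\sum_{\tau_N\le t_k<T}y_i(t_k)e^{-st_k}$.

We show that (23) cannot tend to zero along any sequence $N\to\infty$, $s_N\in S$. Write $s_N=s_N'+2\pi jl_N/h$ with $l_N\in\mathbb Z$ and $|\operatorname{Im}s_N'|\le\pi/h$. Then $s_N'\in S$ and $\Sigma_N(s_N)=\Sigma_N(s_N')$. After passing to a subsequence, one of three cases holds.

***Case 1.*** $|s_N'|\to\infty$. Summation by parts gives $\Sigma_N=O(1/|\operatorname{Im}s_N'|)$. The integral in (23) also tends to zero. The modulus of (23) thus tends to $u_i(\tau^-)e^{-\sigma\tau}>0$.

***Case 2.*** $s_N'=s$ is fixed and $l_N=0$. The limit is $Ts\hat u_i(s)\ne0$.

***Case 3.*** $s_N'=s$ is fixed and $l_N\ne0$. The integral tends to zero, and the expression in parentheses tends to $-1$. Using (14), the limit is

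$$
-u_i(\tau^-)e^{-s\tau}-a\int_\tau^Ty_ie^{-st}dt=T\big(s+b-aG_{ii}(s)\big)\hat u_i(s)\ne0.
$$

Thus $\inf_S|s\hat w|$ is bounded away from zero for all large $N$. Together with (22), this proves the lemma. ∎

**Proof of Lemma 5:**

*Step 1: The output is rarely small.* For $\nu>0$, let $m(\nu)$ be $\nu$ plus the supremum, over leaky trajectories with $|x(0)|=1$, of the measure of $\{t\in[0,3]:|y(t)|\le2\nu\}$. We claim that $m(\nu)\to0$ as $\nu\to0$.

Otherwise, the Arzelà–Ascoli theorem gives a Lipschitz limit $x$ with $|x(0)|=1$ and $|\dot x-Ax|\le\|B\||Cx|$, such that $Cx=0$ on a set $Z$ of positive measure. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Since $\dot x=Ax$ on $Z$, induction gives $CA^kx=0$ almost everywhere on $Z$ for all $k$. Observability forces $x$ to vanish at some time. This contradicts $|\dot x|\le c|x|$ and proves the claim.

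*Step 2: An almost closed trajectory.* Fix a small $\theta\in(0,1)$, and put $\alpha=a\theta/2$. For a nonzero leaky trajectory, let $(X,Y,U)=e^{\alpha t}(x,y,u)$. Then $U$ lies between $0$ and $Y$, and

$$
\tfrac{d}{dt}|U|\le a(1+\theta/2)|Y|.
$$

By Step 1 and $|\dot x|\le c|x|$, there are constants $c_1,\ell_0\in(0,1)$, independent of the trajectory, and times $t_k\in[2k,2k+1]$ with the following property. With $r_k=|X(t_k)|$, we have $|Y|\ge c_1r_k$ at $t_k$ and on $[t_{k+1}-\ell_0,t_{k+1}]$. The ratios $r_{k+1}/r_k$ are uniformly bounded above and away from zero.

We will choose $\nu<c_1/2$ and then $\eta<\nu$, both independently of the trajectory. Since the loop is not leak-stable, $\sup_kr_k/r_0$ can be made arbitrarily large. There are therefore arbitrarily long finite subsequences along which $r_k$ at least doubles at each step. The vectors $(X,U)(t_k)/r_k$ lie in a fixed bounded set. By the pigeonhole principle, some trajectory has indices $k'<k''$ such that

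$$
\lambda:=\frac{r_{k''}}{r_{k'}}\ge2,\qquad|(X,U)(t_{k''})-\lambda(X,U)(t_{k'})|\le\eta m(\nu)r_{k''}.\tag{24}
$$

*Step 3: Exact closure.* Put $\tilde A=A+\alpha I-\eta BC$, so that $\dot X=\tilde AX+B(U+\eta Y)$. On $[t_k,t_{k+1}]$, for $k'\le k<k''$, define

$$
g=\min\Big\{1,\Big(2-\frac{|Y|}{\nu r_k}\Big)_+\Big\},\qquad U_1=\operatorname{sgn}(Y)\big[(|U|-\eta r_kg)_++\eta(1-g)|Y|\big].
$$

The function $U_1$ is absolutely continuous and vanishes where $|Y|\le\eta r_k$. It equals $U+\eta Y$ at $t_k$ and on the final subinterval of length $\ell_0$. The $L_1$ distance between $U_1$ and $U+\eta Y$ on $[t_k,t_{k+1}]$ is at most $2\eta r_km(\nu)$.

The pair $(\tilde A,B)$, augmented by an input integrator, is controllable, uniformly for small $\theta$ and $\eta$. We can therefore add a Lipschitz correction to $U_1$ on each final subinterval, starting from zero, to prescribe the terminal values of both the state and the input.

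Start the state $\tilde X$ at $X(t_{k'})$. At each intermediate time $t_k$, prescribe the values $(X,U+\eta Y)(t_k)$. At $t_{k''}$, prescribe $\lambda(X,U+\eta Y)(t_{k'})$. By (24) and the $L_1$ bound, the correction, its derivative and $C\tilde X-Y$ are all bounded by $c\eta r_km(\nu)$ on $[t_k,t_{k+1}]$, with $c$ independent of $\nu$, $\eta$ and the trajectory.

The corrected input $\tilde U$ and the output $\tilde Y=(1+\theta)C\tilde X$ extend to a Floquet trajectory, with $T=t_{k''}-t_{k'}$, of

$$
\tilde G(s)=(1+\theta)C(sI-\tilde A)^{-1}B.
$$

*Step 4: Strict admissibility.* Choose $\nu$ so that $cm(\nu)<\min\{c_1,\theta/10\}$. On the correction intervals, $|U_1|\ge\eta c_1r_k$, so the correction preserves the sign of the input, and $\tilde U\not\equiv0$. Wherever $\tilde U\ne0$, it has the sign of $Y$, and $|Y|\ge\eta r_k$. Hence, on this set,

$$
\operatorname{sgn}(\tilde U)\tilde Y\ge(1+\theta)(1-\theta/10)|Y|\ge(1+4\theta/5)|Y|.
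$$

On the same set,

$$
|\tilde U|\le(1+O(\eta))|Y|,\qquad\tfrac{d}{dt}|\tilde U|\le a(1+\theta/2+O(\eta))|Y|.
$$

Indeed, all additional derivative terms are $O(\eta r_k/\nu)$ and occur only where $|Y|\ge\nu r_k$. The constants in $O(\eta)$ may depend on $\nu$, but not on the trajectory. For small $\eta$, these inequalities give (16). Finally, since $A$ is Hurwitz, $\tilde G$ is stable for small $\theta$ and $\eta$, and $\|\tilde G-G\|_\infty\to0$ as $\theta,\eta\to0$. ∎

## REFERENCES

[1] A. Lanzon and I. R. Petersen, "Stability robustness of a feedback interconnection of systems with negative imaginary frequency response," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] J. Xiong, I. R. Petersen, and A. Lanzon, "A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] S. Patra and A. Lanzon, "Stability analysis of interconnected systems with 'mixed' negative-imaginary and small-gain properties," *IEEE Trans. Autom. Control*, vol. 56, 2011.

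[4] J. C. Clegg, "A nonlinear integrator for servomechanisms," *Trans. AIEE, Part II*, vol. 77, 1958.

[5] I. Horowitz and P. Rosenbaum, "Non-linear design for cost of feedback reduction in systems with large parameter uncertainty," *Int. J. Control*, vol. 21, 1975.

[6] D. A. Deenen, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Hybrid integrator design for enhanced tracking in motion control," *American Control Conference*, 2017.

[7] D. A. Deenen et al., "Projection-based integrators for improved motion control: Formalization, well-posedness and stability of hybrid integrator-gain systems," *Automatica*, vol. 133, 2021.

[8] S. van den Eijnden, M. F. Heertjes, W. P. M. H. Heemels, and H. Nijmeijer, "Frequency-domain tools for stability analysis of hybrid integrator-gain systems," *European Control Conference*, 2021.

[9] D. Nešić, A. R. Teel, and L. Zaccarian, "Stability and performance of SISO control systems with first-order reset elements," *IEEE Trans. Autom. Control*, vol. 56, 2011.

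[10] S. van den Eijnden, T. Chaffey, T. Oomen, and W. P. M. H. Heemels, "Scaled graphs for reset control system analysis," *Eur. J. Control*, art. 101050, 2024.

[11] J. P. J. Krebbekx, R. Tóth, and A. Das, "Reset controller analysis and design for unstable linear plants using scaled relative graphs," arXiv:2506.13518, 2025.

[12] A. Baños, M. A. Davó, and C. D. Cánovas, "On the robustness of hybrid control systems to measurement noise and actuator disturbances," arXiv:1711.09374, 2017.

[13] K. Shi, N. Nikooienejad, I. R. Petersen, and S. O. R. Moheimani, "Negative imaginary control using hybrid integrator-gain systems: Application to MEMS nanopositioner," arXiv:2310.15828, 2023.

[14] K. Shi and I. R. Petersen, "Hybrid integrator-gain system based integral resonant controllers for negative imaginary systems," arXiv:2403.15140, 2024.

[15] K. Shi, D. Dadkhah, I. R. Petersen, and S. O. R. Moheimani, "Digital control of negative imaginary systems using discrete-time multi-HIGS: Application to a dual-stage MEMS force sensor," arXiv:2604.10176, 2026.

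[16] H. Bourlès and F. Colledani, "W-stability and local input-output stability results," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[17] G. Dullerud and K. Glover, "Robust stabilization of sampled-data systems to structured LTI perturbations," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[18] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, 1961.

[19] A. Visintin, "Strong convergence results related to strict convexity," *Comm. Partial Differential Equations*, vol. 9, 1984.
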